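# Uniformly Convex $C^2$ Norms on Separable Superreflexive Spaces with a $C^2$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods for nonconvex variational problems in Banach spaces call for a norm that is both uniformly convex and twice continuously Fréchet differentiable. We prove that a separable Banach space has such an equivalent norm if and only if it is superreflexive and has some equivalent $C^2$ norm. In that case the norms that are $C^2$, 2-uniformly smooth and $p$-uniformly convex are dense, for every $p$ larger than the convexity index of the space. The proof rests on an approximation theorem: on a bounded open convex subset of such a space, every convex function with Lipschitz derivative is a uniform limit of convex $C^2$ functions with uniformly bounded second derivatives. For superreflexive spaces of any density with a $C^k$ norm, $k\ge2$, we obtain a locally uniformly convex $C^k$ norm, and a uniformly convex one when $k$ is large enough, in particular when $k=\infty$.

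## 1. Introduction

Let $X$ be a real Banach space with a smooth norm, let $J$ be its normalised duality mapping, and put
$$V(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2 .$$
Bounkhel and Bounekhel [1] base their nonconvex quasi-variational problems on this functional, and they use two different properties of the norm. Their convergence proofs use uniform convexity and smoothness of power type. Their subdifferential calculus is stated for an equivalent norm of class $C^2$ [1, Theorem 2 and Propositions 10 and 12].

Passing to the second norm can destroy the first property. Already in the plane, the unit sphere of a $C^\infty$ norm may contain a segment, and then $V(Jx,y)=0$ for all $x,y$ in that segment. One is led to the following problem for a superreflexive space with a $C^2$ norm:
$$\begin{aligned}&\text{Find one equivalent norm on }X\\&\text{that is }C^2,\ \text{2-uniformly smooth and }p\text{-uniformly convex for some }p.\end{aligned}\tag{R}$$

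Earlier work gives the following.

(1) At first order, smoothness and convexity can be combined by Asplund's averaging [2] or by a category argument [3, Chapter II]. These methods do not preserve second derivatives.

(2) Fabian, Whitfield and Zizler [4] proved that a space with a locally uniformly convex $C^2$ norm is superreflexive. For separable spaces, McLaughlin, Poliquin, Vanderwerff and Zizler [5] obtained twice *Gâteaux* differentiable approximations, and locally uniformly convex norms that are *limits* of $C^k$ norms. Hájek and Procházka [6] extended the latter result to weakly compactly generated spaces.

(3) On a separable space with a $C^k$ norm, the $C^k$ norms are dense. This is due to Hájek and Talponen [8], following Deville, Fonf and Hájek [7]. These results give no bound on second derivatives, so one cannot sum the approximants to obtain uniform convexity. Hájek and Johanis [9] control the first derivative of smooth approximations. Infimal convolution [10, 11] controls the continuity of the first derivative, but does not give $C^2$ functions.

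Our aim is to solve (R) in every separable space where it can have a solution (Theorem 5). The main step is to approximate convex functions with Lipschitz derivative by convex $C^2$ functions, on bounded sets, losing only a constant factor in the Lipschitz constant (Theorem 4). Continuity of the second derivative cannot be replaced here by uniform continuity, even in Hilbert space [12]. Theorem 7 treats higher smoothness and nonseparable spaces, and Remark 20 lists the cases that remain open.

Unless $X$ is isomorphic to a Hilbert space, the Hessian of a convex function is never invertible, so the implicit function theorem does not apply to infimal convolutions. Locally, however, a continuous Hessian is a fixed Hilbertian form up to a small error. We smooth the Hilbertian part, isolate the error in convex functions with small second differences, and repeat the procedure on those functions. This iteration converges geometrically.

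## 2. Preliminaries

Derivatives are Fréchet derivatives, all norms on a space are equivalent to the given one, and a norm is $C^k$ if it is $C^k$ away from $0$. A norm is *$p$-uniformly convex* if its modulus of convexity is at least $c\epsilon^p$, and *2-uniformly smooth* if its modulus of smoothness is at most $Ct^2$. By Pisier's theorem [13], $X$ is superreflexive if and only if it has an $r$-uniformly convex norm for some $r\in[2,\infty)$. The infimum $p_X$ of these $r$ is the *convexity index* of $X$.

For a function $u$ we write
$$\Delta_u(x,y)=\tfrac12u(x)+\tfrac12u(y)-u\big(\tfrac{x+y}2\big).$$
We use three standard facts (see [3, 14] for background).

**(F1)** A continuous convex function $u$ on an open convex set has an $L$-Lipschitz derivative if and only if $u(x+e)+u(x-e)-2u(x)\le L\|e\|^2$ whenever $x\pm e$ lie in the set.

**(F2)** If $|u|\le\omega$ and $u'$ is $L$-Lipschitz on $B(x,t)$, then $\|u'(x)\|\le2\omega/t+Lt/2$. So if $u_n\to0$ uniformly on a ball and the $u_n'$ have a common Lipschitz constant, then $u_n'\to0$ uniformly on smaller concentric balls.

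**(F3)** If $\nu$ is an $r$-uniformly convex norm, then $\Delta_{\nu^r}(x,y)\ge c\|x-y\|^r$ on the whole space. On each bounded set, $\Delta_{\nu^2}$ satisfies an estimate of the same form, and $(1+\nu^2)^{1/2}$ is uniformly convex.

In particular, every superreflexive space $Z$ carries a convex 1-Lipschitz function $\varrho_Z$ that is uniformly convex on bounded sets.

**Lemma 1.** *Let $Z$ be reflexive, and let $h$ be a convex function on $Z$ with $\Lambda$-Lipschitz derivative and $h\ge a\|\cdot\|^2-b$, where $a>0$. For convex Lipschitz $s$ put*
$$(s\,\square\,h)(z)=\min_w\{s(z-w)+h(w)\}.$$
*This function is convex, and*
$$(s_1\square h)(z+e)+(s_2\square h)(z-e)-2\big(\tfrac{s_1+s_2}2\,\square\,h\big)(z)\le\Lambda\|e\|^2.\tag{1}$$
*In particular its derivative is $\Lambda$-Lipschitz. The minimisers $w$ are bounded in terms of $h$ and $\operatorname{Lip}(s)$. If $s$ is uniformly convex on bounded sets, the minimiser is unique and continuous in $z$.*

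*Proof.* Convexity and boundedness are immediate. If $w$ is optimal for the third term in (1), use $w+e$ and $w-e$ in the first two. For the last assertion, note that on bounded sets the function $y\mapsto s(y)+h(z-y)$ is uniformly convex, and that it changes by $O(\|z-z'\|)$ when $z$ is replaced by $z'$. □

**Lemma 2.** *Let $U$ be a bounded open convex symmetric set, and let $u$ be an even convex $C^k$ function on $U$ with $u(0)=0$. Suppose that its derivatives up to a finite order $j\in[2,k]$ are bounded, and that $\{u\le c\}\subset\lambda U$ for some $c>0$ and $\lambda<1$. Then the Minkowski functional $\nu$ of $\{u\le c\}$ is a 2-uniformly smooth $C^k$ norm whose derivatives up to order $j$ are bounded on its unit sphere. On that sphere,*
$$1-\nu\big(\tfrac{x+y}2\big)\ge c'\Delta_u(x,y)\qquad\text{for some }c'>0 .$$

*Proof.* On $\{u=c\}$ we have $\langle u'(x),x\rangle\ge c$. By the implicit function theorem, $\nu$ is $C^k$ and $\nu'(x)=u'(\bar x)/\langle u'(\bar x),\bar x\rangle$, where $\bar x=x/\nu(x)$. This gives the bounds on the derivatives, hence 2-uniform smoothness. Write $z=(x+y)/2=\nu(z)\bar z$ with $\nu(\bar z)=1$. Then $\Delta_u(x,y)=u(\bar z)-u(z)\le\operatorname{Lip}(u)\|\bar z\|(1-\nu(z))$. □

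The next lemma is essentially known [4, 16].

**Lemma 3.** *Let $X$ have a $C^k$ norm, $k\ge2$, and an $r$-uniformly convex norm. Then there is an even convex function $u$, of class $C^k$ near $0$, such that $u(0)=0$ and $u(x)\ge c\|x\|^r$ for $\|x\|\le1$, with $c>0$. If $k$ is finite, $X$ has a $C^k$ norm whose derivatives up to order $k$ are bounded on its unit sphere.*

*Proof.* Let $N$ be the smooth norm and $\nu\le N/2$ the uniformly convex one. We use Stegall's principle [15]: a lower semicontinuous function that is bounded below on a closed ball of a reflexive space attains its minimum after some arbitrarily small linear perturbation. Since $N^2-\nu^2\ge\frac34N^2$, there is $x^*\neq0$ such that $N^2-\nu^2-x^*$ has a global minimiser $x_0$. The minimum is negative, so $x_0\ne0$. Put
$$u(x)=2\Delta_{N^2}(x_0+x,x_0-x).$$
Minimality gives $u(x)\ge2\Delta_{\nu^2}(x_0+x,x_0-x)$, and (F3) applies. For the last assertion, apply Lemma 2 on a small ball. □

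## 3. Main Results

We begin with the approximation theorem. Its proof occupies Section 4.

**Theorem 4.** *Let $X$ be a separable superreflexive space with a $C^2$ norm. There is a constant $C$ with the following property. Let $U\subset X$ be bounded, open and convex, and let $f:U\to\mathbf R$ be convex with $L$-Lipschitz derivative. Then for every $\epsilon>0$ there is a convex $C^2$ function $F$ on $U$ with*
$$|F-f|\le\epsilon,\qquad\|F''\|\le CL .$$

It yields the solution of (R).

**Theorem 5.** *For a separable Banach space $X$ the following are equivalent.*

(1) *$X$ is superreflexive and has a $C^2$ norm.*

(2) *$X$ has a uniformly convex $C^2$ norm.*

*If they hold and $p>p_X$, then every norm on $X$ is a limit, uniformly on bounded sets, of norms that are simultaneously $C^2$, 2-uniformly smooth and $p$-uniformly convex.*

*Proof.* Clearly (2) implies (1). Assume (1), and choose an $r$-uniformly convex norm $\nu$ with $r<p$. By Lemma 3 we may suppose that $\|\cdot\|^2$ has a $K$-Lipschitz derivative, and after scaling that $\nu\le\|\cdot\|$.

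We first combine the two norms at first order, by a variant of Pisier's martingale formula [13]. For a finite dyadic martingale starting at $0$, with differences $d_j$ and final value $M$, put $v(M)=K\sum_j\mathbb E\|d_j\|^2$. By (F1), $v(M)\ge2\mathbb E\|M\|^2$. Define
$$\varphi(x)=\sup_M\big\{\mathbb E\,\nu(x+M)^2-2v(M)\big\}.$$
The expression in braces is at most $2\|x\|^2-v(M)$, and it is nonnegative for $M=0$. So $\varphi$ is a continuous even convex function, and only martingales with $\mathbb E\|M\|^2\le\|x\|^2$ matter. Joining two martingales by a first step $\pm e$ gives
$$\varphi(x+e)+\varphi(x-e)-2\varphi(x)\le4K\|e\|^2 ,$$
so $\varphi'$ is Lipschitz. If $\|x\|,\|y\|\le R$, take $M$ almost optimal at $(x+y)/2$ and use it at $x$ and at $y$. Since $\|M\|\le2R$ with probability at least $3/4$, (F3) gives $\Delta_\varphi(x,y)\ge c\|x-y\|^r$, with $c>0$ depending on $R$.

Now let $\nu_0$ be any norm, put $U=\{\nu_0<2\}$, and fix $c$ for this set. By Theorem 4 and symmetrisation there are even convex $C^2$ functions $w_n$ on $U$ with
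$$|w_n-\varphi|\le c\,2^{-nr}/4,\qquad\sup_n\sup_U\|w_n''\|<\infty .$$
Then $\Delta_{w_n}(x,y)\ge c\,2^{-nr}/2$ whenever $\|x-y\|\ge2^{-n}$. The function $w=\sum_nn^{-2}(w_n-w_n(0))$ is $C^2$ with bounded second derivative. Since $p>r$, it satisfies $\Delta_w(x,y)\ge c'\|x-y\|^p$ on $U$.

The functions $\nu_0\,\square\,n\|\cdot\|^2$ have Lipschitz derivatives and converge uniformly to $\nu_0$. So for $0<\epsilon<1/4$, Theorem 4 gives an even convex $C^2$ function $u_0$ on $U$, with bounded second derivative, such that $u_0(0)=0$ and $|u_0-\nu_0|\le\epsilon$. Choose $\tau>0$ with $\tau w\le\epsilon$. Then
$$\{\nu_0\le1-2\epsilon\}\subset\{u_0+\tau w\le1\}\subset\{\nu_0\le1+2\epsilon\},$$
and Lemma 2 finishes the proof. □

Thus, for separable spaces, the two requirements on the norm in [1] are always compatible.

**Corollary 6.** *Let $X$ be separable and superreflexive with a $C^2$ norm, and let $p>p_X$. After an arbitrarily small change of any given norm, $J$ is Lipschitz on $X$ and $C^1$ on $X\setminus\{0\}$, and on each bounded set*
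$$c\|x-y\|^p\le V(Jx,y)\le C\|x-y\|^2$$
*for some $c,C>0$.*

*Proof.* Take a norm from Theorem 5. Then $2J=(\|\cdot\|^2)'$ is Lipschitz, and it is $C^1$ away from $0$. Moreover
$$V(Jx,y)=\|y\|^2-\|x\|^2-2\langle Jx,y-x\rangle\ge2\Delta_{\|\cdot\|^2}(x,y).$$
The equality gives the upper bound, and (F3) gives the lower bound. □

The next theorem needs neither separability nor Theorem 4. Part (1) uses Taylor polynomials in the manner of Deville [16]. Part (2) is a converse to the theorem of [4] quoted in the introduction. Its use of projections follows the classical construction of locally uniformly convex norms [3, Chapter VII].

**Theorem 7.** *Let $X$ be a superreflexive space with a $C^k$ norm, $2\le k\le\infty$.*

(1) *If $X$ has an $m$-uniformly convex norm for an integer $m$ with $2\le m\le k$, then it has a $C^k$ norm that is 2-uniformly smooth and $m$-uniformly convex. Such an $m$ always exists when $k=\infty$.*

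(2) *In all cases, $X$ has a $C^k$ norm that is 2-uniformly smooth and locally uniformly convex.*

*Proof.* (1) Take $u$ from Lemma 3 with $r=m$. For a unit vector $e$ put $a_j(x,e)=u^{(j)}(x)(e,\dots,e)/j!$. Taylor's formula at $0$, applied at a fixed small distance, gives $b>0$ such that $\max_{2\le j\le m}|a_j(0,e)|\ge2b$ for all $e$. Given $\sigma>0$, choose a ball $U$ about $0$, of radius less than 1, on which this maximum is at least $b$, $u''$ is bounded, and $u^{(m)}$ oscillates by at most $\sigma$.

Let $x\pm se\in U$. On $[-s,s]$, the nonnegative convex function $\gamma(t)=u(x+te)-u(x)-t\langle u'(x),e\rangle$ differs from $\sum_{j=2}^ma_j(x,e)t^j$ by at most $\sigma s^m$. By equivalence of norms on polynomials of degree at most $m$,
$$2\Delta_u(x+se,x-se)=\gamma(s)+\gamma(-s)\ge\max_{[-s,s]}\gamma\ge(c_mb-\sigma)s^m ,$$
where $c_m>0$ depends only on $m$. Take $\sigma<c_mb$ and apply Lemma 2.

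(2) By (1) we may assume $k<\infty$. Let $\|\cdot\|$ be the norm of Lemma 3, and let $\nu$ be a $q$-uniformly convex norm with $q$ an even integer. We claim that there are functionals $\phi_\gamma$ and separable subspaces $Y_\gamma$, $\gamma\in\Gamma$, such that for all $x$
$$P(x):=\sum_\gamma\phi_\gamma(x)^q\le\|x\|^q,\qquad x\in\overline{\operatorname{span}}\{Y_\gamma:\phi_\gamma(x)\ne0\}.\tag{2}$$
This is clear for separable spaces, and we use induction on the density character. A nonseparable reflexive space has a projectional resolution of the identity $(P_\alpha)$ for $\nu$ [3, Chapter VI], which we index from $P_0=0$. Its projections are contractive, the operators $Q_\alpha=P_{\alpha+1}-P_\alpha$ have ranges of smaller density, and every $x$ lies in the closed span of the $Q_\alpha x$. Since $\nu(P_\alpha x+P_{\alpha+1}x)\ge2\nu(P_\alpha x)$, (F3) gives
$$c\,\nu(Q_\alpha x)^q\le\nu(P_{\alpha+1}x)^q-\nu(P_\alpha x)^q .$$
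So $c\sum_\alpha\nu(Q_\alpha x)^q\le\nu(x)^q$. Composing the functionals for $Q_\alpha X$ with $Q_\alpha$ and rescaling proves (2).

Let $U$ be the open unit ball and $b=\|\cdot\|^{k+1}$. Fix a smooth $\omega:\mathbf R\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. For finite $A\subset\Gamma$, let $(y_{A,j})_j$ be dense in the ball of radius 2 of $\operatorname{span}\{Y_\gamma:\gamma\in A\}$. For a triple $n=(l,m,j)$ of positive integers put
$$\chi_A=\prod_{\gamma\in A}\omega(l\phi_\gamma),\qquad b_A=b(\cdot-y_{A,j}),\qquad u_n=M_nP+\sum_{|A|=m}\chi_A^2b_A^2 .$$
By (2), the number of nonzero terms near a point of $U$ is bounded in terms of $l$ and $m$. Hence $u_n$ is $C^k$ with bounded derivatives on $U$. For derivatives in a direction $e$, the inequality $(b_A^2)''\ge2(b_A')^2$ gives
$$(\chi_A^2b_A^2)''\ge\tfrac12\chi_A^2(b_A^2)''-\big(16(\chi_A')^2+|(\chi_A^2)''|\big)b_A^2 .$$
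The subtracted term is at most a constant times $\sum_{|\phi_\gamma(x)|\ge1/l}\phi_\gamma(e)^2$, hence at most a constant times $P''(x)(e,e)$. For large $M_n$ we therefore have $u_n''\ge\frac12\sum_A\chi_A^2(b_A^2)''\ge0$.

Put $u=b+P+\sum_nc_nu_n$, with $c_n>0$ so small that the series and its derivatives up to order $k$ converge uniformly. Suppose that $x\ne0$ and $\Delta_u(x,x_i)\to0$. Then $\Delta_P(x,x_i)\to0$, so $\phi_\gamma(x_i)\to\phi_\gamma(x)$ for each $\gamma$.

Given $\epsilon>0$, use (2) to choose $A,j,l$ with $\|x-y_{A,j}\|<\epsilon$ and $l|\phi_\gamma(x)|>3$ for $\gamma\in A$. For large $i$ we have $\chi_A=1$ on $[x,x_i]$, and so
$$\tfrac14\big(b_A(x)-b_A(x_i)\big)^2\le\Delta_{b_A^2}(x,x_i)\le2\Delta_{u_n}(x,x_i)\to0 .$$
Thus $\limsup_i\|x_i-x\|\le2\epsilon$, and therefore $x_i\to x$. Now apply Lemma 2 to $u(x)+u(-x)-2u(0)$, which dominates $2b(x)$. □

## 4. Convergence Analysis

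In this section $X$ is separable and superreflexive with a $C^2$ norm. A change of norm affects only the constant in Theorem 4. So by Lemma 3 we assume that $\|\cdot\|$ is $C^2$ and that $\|\cdot\|^2$ has a $K$-Lipschitz derivative, where $K\ge2$.

Fix a convex $C^\infty$ function $\zeta$ on $\mathbf R$ with $\zeta(t)=\max(t,0)$ for $|t|\ge1/4$. Then $0\le\zeta'\le1$ and $0\le\zeta(t)-\max(t,0)\le1/4$. Put
$$\theta=1/2000,\qquad\Lambda=(K+8\max\zeta'')/\theta .$$

For a function $u$ with locally Lipschitz derivative, put
$$[u](x)=\lim_{t\downarrow0}\operatorname{Lip}\big(u'|_{B(x,t)}\big).$$
This is a seminorm in $u$ and is upper semicontinuous in $x$. Its supremum over an open convex set is the Lipschitz constant of $u'$ there. We write $\mathcal K$ for the class of convex functions with locally Lipschitz derivative, defined on open convex subsets of $X$. A function $\Phi$ of finitely many real variables is *admissible* at a point if, near that point, it is $C^2$, convex, and nondecreasing in each variable.

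**Definition 8.** Let $F\in\mathcal K$. Consider the representations $F=\Phi(g_1,\dots,g_m)$ near $x$ in which $g_i\in\mathcal K$, the functions $g_{l+1},\dots,g_m$ are $C^2$, and $\Phi$ is admissible at $g(x)$. The *defect* $d(F,x)$ is the infimum, over these representations, of
$$\sum_{i\le l}\partial_i\Phi(g(x))\,[g_i](x).$$

The defect is upper semicontinuous in $x$, is at most $[F](x)$, and vanishes for $C^2$ functions. Composing representations shows that, for admissible $\Phi$,
$$d(\Phi\circ g,x)\le\sum_i\partial_i\Phi(g(x))\,d(g_i,x).\tag{3}$$

**Definition 9.** A function $F\in\mathcal K$ is *$(\kappa,\eta)$-smoothable at $x$* if for all $\kappa'>\kappa$ and $\eta'>\eta$ there is an open ball about $x$ on which $F$ is a uniform limit of functions $G\in\mathcal K$ satisfying, throughout the ball,
$$[G-F]\le\kappa',\qquad d(G,\cdot)\le\eta' .\tag{4}$$
It is $(\kappa,\eta)$-smoothable *on* a set if this holds at each point of the set.

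Taking $G=F$ shows that $F$ is $(0,d(F,x))$-smoothable at $x$. We shall prove that it is also $(C_0d(F,x),0)$-smoothable at $x$, for a constant $C_0$. We need four lemmas.

**Lemma 10.** *Let $g_1,\dots,g_m$ have Lipschitz derivatives near $x$, and let $\Phi$ be $C^2$ near $g(x)$. Put $a_i=\partial_i\Phi\circ g$ and $Q(e)=\frac12\Phi''(g(x))(g'(x)e,g'(x)e)$. Then*
$$\Big[\Phi\circ g-\sum_ia_i(x)g_i-Q\Big](x)=0.\tag{5}$$
*Consequently, if $d(F,x)<\eta$, there is a continuous quadratic form $P$ with $[F-P](x)<\eta$.*

*Proof.* The derivative at $y$ of the function in (5) is
$$\Big(\sum_i(a_i(y)-a_i(x))g_i'(x)-Q'(y)\Big)+\sum_i(a_i(y)-a_i(x))(g_i'(y)-g_i'(x)).$$
The first part is $C^1$ in $y$, with derivative $0$ at $x$. The second is a sum of products of Lipschitz maps vanishing at $x$. This proves (5). For the last assertion, apply (5) to a representation of $F$, and replace each $C^2$ function $g_i$ by its second order Taylor term. □

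The next lemma glues local approximations without losing convexity. Smooth maxima were used for a similar purpose by Azagra [17].

**Lemma 11.** *Let $F$ be $(\kappa,\eta)$-smoothable on a bounded open convex set $U$, and let $\kappa'>\kappa$ and $\eta'>\eta$. Then $F$ is a uniform limit on $U$ of functions $G\in\mathcal K$ satisfying (4) on all of $U$.*

*Proof.* Fix a small $\sigma>0$. Cover $U$ by balls $B_j=B(x_j,r_j)$, $j\ge1$, such that $3B_j\subset U$ and Definition 9 holds on $3B_j$ with $\kappa+\sigma$ and $\eta'$. The functions $\beta_j=r_j^{-4}\|\cdot-x_j\|^4-2$ are convex and $C^2$. They and their first two derivatives are bounded on $U$.

Choose $c_j>0$ so small that $c_1\le\sigma$, $c_{j+1}\le c_j/6$,
$$\sum_jc_j\sup_U\big(|\beta_j|+\|\beta_j'\|+\|\beta_j''\|\big)\le\sigma,\qquad4c_j\sup_U\|\beta_j'\|^2\le\sigma2^{-j}.$$
Put $\beta=\sum_jc_j\beta_j$. By (F2) we can choose approximants $G_j$ on $3B_j$ such that $|G_j-F|\le c_j/4$ and such that $v_j=G_j-F-c_j\beta_j$ satisfies
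$$\|v_j'\|^2\le\sigma2^{-j}c_j\quad\text{on }2B_j .$$
We have $v_j\le9c_j/4$ on $3B_j$, $v_j\ge3c_j/4$ on $B_j$, and $v_j\le-13c_j$ on $3B_j\setminus2B_j$.

For fixed $N$, put $t_{N+1}=0$ and define downwards
$$t_n=t_{n+1}+c_n\,\zeta\big((v_n-t_{n+1})/c_n\big).$$
Since $t_{n+1}\ge0$, the last term vanishes on $3B_n\setminus2B_n$, and we extend it by $0$. Induction gives $0\le t_n\le3c_n$. Hence $v_n-t_{n+1}\ge c_n/4$ on $B_n$, so $t_n=v_n$ there. It follows that on $B_i$ the function $t_1$ does not depend on $N\ge i$. Let $G=F+\beta+\lim_Nt_1$. Then $|G-F|\le4\sigma$.

The function $F+\beta+v_n=G_n+\sum_{j\ne n}c_j\beta_j$ is convex and has defect at most $\eta'$. On $3B_n$, the function $F+\beta+t_n$ is obtained from it and from $F+\beta+t_{n+1}$ by applying
$$(a,b)\mapsto b+c_n\zeta((a-b)/c_n).$$
This function is admissible, and its partial derivatives sum to 1. So $G$ is locally convex, hence convex. Starting from $t_i=v_i$ on $B_i$, inequality (3) gives $d(G,\cdot)\le\eta'$.

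Finally, $t_n'$ is a convex combination of $v_n'$ and $t_{n+1}'$ on $2B_n$, and equals $t_{n+1}'$ elsewhere. So $\|t_n'\|^2\le\sigma2^{-n}c_n$. By (5),
$$[t_n]\le\max\{\kappa+2\sigma,[t_{n+1}]\}+4\sigma2^{-n}\max\zeta'' .$$
Therefore $[G-F]\le\kappa+3\sigma+4\sigma\max\zeta''$, which is at most $\kappa'$ for small $\sigma$. □

**Lemma 12.** (1) *Let $F_n\to F\in\mathcal K$ uniformly on an open ball. If each $F_n$ is $(\kappa,\eta)$-smoothable and $[F_n-F]\le L$ on that ball, then $F$ is $(\kappa+L,\eta)$-smoothable there.*

(2) *Let $g_i$ be $(\kappa_i,\eta_i)$-smoothable at $x$, let $\Phi$ be admissible at $g(x)$, and put $a_i=\partial_i\Phi\circ g$. Then $\Phi\circ g$ is $\big(\sum a_i(x)\kappa_i,\sum a_i(x)\eta_i\big)$-smoothable at $x$.*

*Proof.* Part (1) follows from Lemma 11. For (2), take $\kappa_i'>\kappa_i$, $\eta_i'>\eta_i$ and corresponding approximants $\tilde g_i$ on a small ball about $x$. By (F2), $\tilde g_i'\to g_i'$ uniformly on the ball of half the radius. At a point $y$ of that ball, subtract the two instances of (5). With $\tilde a_i=\partial_i\Phi\circ\tilde g$, this gives
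$$[\Phi\circ\tilde g-\Phi\circ g](y)\le\sum_i\tilde a_i(y)\kappa_i'+\sum_i|\tilde a_i(y)-a_i(y)|\,[g_i](y)+\|\tilde Q''-Q''\| .$$
The last two terms tend to $0$ uniformly in $y$. By (3), $d(\Phi\circ\tilde g,y)\le\sum_i\tilde a_i(y)\eta_i'$. Finally, $\tilde a_i(y)$ is as close to $a_i(x)$ as we wish when the ball is small and the approximation is close. □

**Lemma 13.** *Let $O\subset X$ be an open ball, $\Pi$ a finite dimensional simplex, $G:O\times\Pi\to\mathbf R$, and $L>0$. Assume that*

(1) *each $G(\cdot,\mu)$ is $(\kappa,\eta)$-smoothable on $O$;*

(2) *$G(x,\cdot)$ is Lipschitz, uniformly in $x$;*

(3) *whenever $x\pm e\in O$ and $\mu\pm\xi\in\Pi$,*
$$G(x+e,\mu+\xi)+G(x-e,\mu-\xi)-2G(x,\mu)\le L\|e\|^2.\tag{6}$$

*Then $F=\max_\mu G(\cdot,\mu)$ satisfies $[F]\le L$ and is $(\kappa+4L,\eta)$-smoothable on $O$.*

*Proof.* By (6) and (F1), $F$ and all the $G(\cdot,\mu)$ have $L$-Lipschitz derivatives. The assumptions pass to smaller balls, so it suffices to prove smoothability on the concentric ball $O'$ of half the radius. We may suppose that $\Pi$ has nonempty interior in $\mathbf R^n$, $n\ge1$. Fix $\delta>0$.

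Choose a slightly smaller simplex $\Pi'$ in the interior of $\Pi$, and a mollifier $\phi\ge0$ with small support. For $\mu\in\Pi'$ put
$$G_1(x,\mu)=\int G(x,\lambda)\phi(\mu-\lambda)\,d\lambda .$$
This function satisfies (6). Let $b\ge0$ be a smooth function on $\operatorname{int}\Pi'$ with $b''\ge I$ that tends to $\infty$ at the boundary. By assumption (2) we can choose $\Pi'$, $\phi$, and then $\tau>0$, so that $|\sup_\mu(G_1-\tau b)-F|\le\delta$ on $O$.

Partition $\Pi$ into finitely many Borel sets $A_j$ of diameter at most $\omega$, choose $\mu_j\in A_j$, and put
$$w_j(\mu)=\int_{A_j}\phi(\mu-\lambda)\,d\lambda,\qquad G_2(x,\mu)=\sum_jw_j(\mu)G(x,\mu_j),\qquad E=G_2-G_1 .$$
The $w_j$ are smooth and nonnegative, and they sum to 1. As $\omega\to0$, the functions $G(\cdot,\mu_j)-G(\cdot,\lambda)$ with $\lambda\in A_j$ tend uniformly to $0$. By (F2), so do their derivatives on $O'$. Hence $E$, $\partial_\mu^2E$ and $\partial_x\partial_\mu E$ tend uniformly to $0$ on $O'\times\Pi'$.

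The second differences of $E(\cdot,\mu)$ are at most $L\|e\|^2$, because $G_1(\cdot,\mu)$ is convex. Expanding in $\xi$, we get
$$E(x+e,\mu+\xi)+E(x-e,\mu-\xi)-2E(x,\mu)\le L\|e\|^2+o(1)\big(\|e\||\xi|+|\xi|^2\big).$$
So for small $\omega$, the function $G_2-\tau b$ satisfies (6) on $O'\times\operatorname{int}\Pi'$ with constant $3L$, and its Hessian in $\mu$ is at most $-\tau I/2$. Thus $F_\delta=\sup_\mu(G_2-\tau b)$ is convex on $O'$, with $[F_\delta]\le3L$ and $|F_\delta-F|\le2\delta$.

We have $F_\delta=\Phi\big((G(\cdot,\mu_j))_j\big)$, where
$$\Phi(r)=\sup_\mu\Big\{\sum_jw_j(\mu)r_j-\tau b(\mu)\Big\}.$$
The function $\Phi$ is convex and nondecreasing. Let $x\in O'$. For $r$ near $(G(x,\mu_j))_j$, the expression in braces is strongly concave and has an interior maximiser $\mu(r)$. By the implicit function theorem $\Phi$ is smooth there, with $\partial_j\Phi(r)=w_j(\mu(r))$. Lemma 12(2) shows that $F_\delta$ is $(\kappa,\eta)$-smoothable on $O'$. Now apply Lemma 12(1). □

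### 4.1. Case 1: Envelopes on the Product of $X$ with a Hilbert Space

The locally finite maximum in the next proof adapts an idea of [7, 8].

**Proposition 14.** *Let $(H,|\cdot|)$ be a separable Hilbert space, $Z=H\oplus_2X$ and $h=\|\cdot\|_Z^2/\theta$. Let $T:X\to Z$ be an operator of the form $Tx=(Sx,\epsilon x)$ with $\|T\|\le1$. Then, for every convex Lipschitz $s$ on $Z$, the function $(s\,\square\,h)\circ T$ is $(6\Lambda,\epsilon^2\Lambda)$-smoothable on $X$.*

*Proof.* Fix a ball $O\subset X$. By Lemma 1 there is an open ball $W\subset Z$ containing every point $Tx-w$ for which $x\in O$ and $w$ is a minimiser for $(g\square h)(Tx)$, with $g$ convex and $\operatorname{Lip}(g)\le\operatorname{Lip}(s)+1$. If such functions $g$ converge uniformly to $s$ on $W$, then $(g\square h)\circ T\to(s\square h)\circ T$ uniformly on $O$. All these envelopes have $\Lambda$-Lipschitz derivatives. By Lemma 12(1), it suffices to find approximants $g$ for which $(g\square h)\circ T$ is $(4\Lambda,\epsilon^2\Lambda)$-smoothable on $O$.

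Replacing $s$ by $s\,\square\,n\|\cdot\|_Z^2$ with $n$ large, we may suppose that $s'$ is $M$-Lipschitz for some $M$. Let $E_n=H_n\times X_n$ be increasing finite dimensional subspaces with dense union in $Z$, and let $0<\delta\le1/4$. Taking tangent affine functions at the points of a fine net in a ball of $E_n$, we obtain a maximum $a_n$ of finitely many affine minorants of $s$ with
$$a_n\ge s-M\operatorname{dist}(\cdot,E_n)^2-\delta/n\quad\text{on }W .$$
Put
$$\begin{aligned}b_n(u,v)&=\big(\operatorname{dist}(u,H_n)^2+n^{-2}\big)^{1/2}+\operatorname{dist}(v,X_n)+2/n,\\g(u,v)&=\delta(1+|u|^2)^{1/2}+\delta\varrho_X(v)+\sup_n(a_n+\delta b_n)(u,v).\end{aligned}$$
At each point of $W$ we have $a_n+\delta b_n\ge s+\delta/n$ for large $n$. On the other hand, $a_j+\delta b_j\le s+\delta b_j$, and the $b_j$ are 2-Lipschitz and decrease pointwise to $0$. So the supremum is locally a finite maximum on $W$, and $g-s=O(\delta)$ there. Also $\operatorname{Lip}(g)\le\operatorname{Lip}(s)+4\delta$.

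Thus, near each point of $W$, $g$ is the maximum of finitely many functions $\alpha_i(u)+\gamma_i(v)$. Here $\alpha_i$ and $\gamma_i$ are convex and Lipschitz, and $\alpha_i$ is smooth on $H$.

Since $g$ is uniformly convex on bounded sets, the minimiser in $(g\square h)(Tx)$ is continuous in $x$. A local minimiser of a convex function is global. So, for $x$ near a given point of $O$, we may replace $g$ by one such finite maximum. Write $\alpha_\mu=\sum\mu_i\alpha_i$ and $\gamma_\mu=\sum\mu_i\gamma_i$ for probability vectors $\mu$. The minimax theorem gives $(g\square h)(Tx)=\max_\mu G(x,\mu)$, where
$$G(x,\mu)=\big(\alpha_\mu\square\,\theta^{-1}|\cdot|^2\big)(Sx)+\big(\gamma_\mu\square\,\theta^{-1}\|\cdot\|^2\big)(\epsilon x).$$
The first envelope has gradient $\nabla\alpha_\mu\circ(I+\frac\theta2\nabla\alpha_\mu)^{-1}$, so it is $C^2$ by the inverse function theorem in $H$. The second summand has an $\epsilon^2\Lambda$-Lipschitz derivative. Hence $d(G(\cdot,\mu),\cdot)\le\epsilon^2\Lambda$, and $G(\cdot,\mu)$ is $(0,\epsilon^2\Lambda)$-smoothable.

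By Lemma 1, $G$ satisfies (6) with $L=\Lambda$. It is Lipschitz in $\mu$, uniformly for bounded $x$, because the minimisers are bounded. Lemma 13 completes the proof. □

### 4.2. Case 2: Envelopes with a $C^2$ Kernel

The following lemma reduces a function to envelopes with a prescribed kernel. It uses a covering of $X^*$ by first occurrence, of the kind found in Aharoni's embedding theorem [18].

**Lemma 15.** *Let $Z$ be superreflexive, and let $T:X\to Z$ be an isomorphic embedding with $\|T\|\le1$. For $0<\delta\le1$, let $h_\delta$ be a convex function on $Z$ with $\Lambda$-Lipschitz derivative such that*
$$h_\delta(0)=0,\qquad h_\delta(z)\ge\|z\|^2/\theta-\theta\delta^2.\tag{7}$$
*Assume that*

(1) *$(s\,\square\,h_\delta)\circ T$ is $(\kappa,\eta)$-smoothable on $X$, for every $\delta$ and every convex Lipschitz $s$ that is uniformly convex on bounded sets;*

(2) *$f\in\mathcal K$ satisfies, for all $x,y$ near $x_0$,*
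$$f(y)\le f(x)+\langle f'(x),y-x\rangle+\tfrac12\|T(y-x)\|^2.\tag{8}$$

*Then $f$ is $(\kappa+11\Lambda,\eta)$-smoothable at $x_0$.*

*Proof.* Put $|x|=\|Tx\|$. Its dual norm satisfies $\|p\|\le|p|_*$. Let $B=\{|x-x_0|<\rho\}$, with $\rho$ so small that (8) holds on $3B$. Let $\ell_y$ be the tangent affine function of $f$ at $y$. For $x,y\in B$ we have
$$f(x)-\ell_y(x)\ge\tfrac12|f'(x)-f'(y)|_*^2.\tag{9}$$
Indeed, $f-\ell_y\ge0$ on $3B$, so (8) gives $f(x)-\ell_y(x)\ge t|f'(x)-f'(y)|_*-t^2/2$ for $0\le t\le2\rho$. The left side is less than $2\rho^2$. Taking $t=2\rho$ shows that $|f'(x)-f'(y)|_*<2\rho$, and we may then take $t$ equal to this number.

*Step 1. Decomposition of $f$.* Fix $\delta$ and a dense sequence $(p_i)$ in $X^*$. For $y\in B$, let $i(y)$ be the least $i$ with $|f'(y)-p_i|_*\le\delta$. Let $I$ be the set of these indices. For $i\in I$ put
$$g_i=\sup\{\ell_y:i(y)=i\},\qquad D_i=f-g_i,\qquad s_i(z)=\inf_{x\in X}\{g_i(x)-\langle p_i,x\rangle+\delta\|z-Tx\|\}.$$
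Then $s_i$ is convex and $\delta$-Lipschitz, and $g_i=p_i+s_i\circ T$. For $x\in B$ we have $D_i(x)\ge0$ and $D_{i(x)}(x)=0$. By (9),
$$\|p_i-f'(x)\|\le\delta+\sqrt{2D_i(x)}.\tag{10}$$
Suppose that $|f'(x)-p_m|_*<\delta/2$. Then $i(x)\le m$. Moreover, $i(y)>m$ implies $|f'(y)-f'(x)|_*>\delta/2$. So (9) gives
$$D_i(x)\ge\delta^2/8\qquad(i>m).\tag{11}$$

*Step 2. Regularisation.* For a finitely supported probability $\mu$ on $I$, put
$$p_\mu=\sum\mu_ip_i,\qquad D_\mu=\sum\mu_iD_i,\qquad s_\mu=\sum\mu_is_i+\delta^2\varrho_Z .$$
The function $s_\mu$ is $2\delta$-Lipschitz and uniformly convex on bounded sets. Define
$$G(x,\mu)=\langle p_\mu,x\rangle+\theta\inf_{a\in X^*}\Big\{2\sum_i\mu_i\|p_i-a\|^2-\|p_\mu-a\|^2\Big\}+(s_\mu\square h_\delta)(Tx),\tag{12}$$
and let $F_\delta=\sup_\mu G(\cdot,\mu)$ on $B$. By assumption (1), each $G(\cdot,\mu)$ is $(\kappa,\eta)$-smoothable.

For fixed $a$,
$$\langle p_\mu,x\rangle-\theta\|p_\mu-a\|^2=\langle a,x\rangle+\big((p_\mu-a)\,\square\,(4\theta)^{-1}\|\cdot\|^2\big)(x).$$
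By Lemma 1 this satisfies (6) with constant $\Lambda$, and so does the last term of (12). Inequality (6) is preserved by adding affine functions of $\mu$ and by taking infima. So $G$ satisfies (6) with $L=2\Lambda$.

Fix $x\in B$, and put
$$p=f'(x),\qquad i_0=i(x),\qquad f_\delta=f+\delta^2\varrho_Z\circ T,\qquad\sigma_\mu^2=\sum\mu_i\|p_i-p\|^2.$$
By (10), $\sigma_\mu^2\le2\delta^2+4D_\mu(x)$. Choosing $a=p$ and $w=0$ in the two infima gives
$$G(x,\mu)\le f_\delta(x)+4\theta\delta^2-(1-8\theta)D_\mu(x).\tag{13}$$
For the unit mass at $i_0$, (7) gives $G\ge f_\delta(x)-2\theta\delta^2$. Hence $F_\delta\to f$ uniformly on $B$ as $\delta\to0$. By (13), in computing $F_\delta(x)$ we need only those $\mu$ with $D_\mu(x)\le\delta^2/4$.

*Step 3. Locally, only finitely many indices are needed.* Suppose that $|f'(x)-p_m|_*<\delta/2$, and take $\mu$ with $D_\mu(x)\le\delta^2/4$. Let $\lambda$ be obtained from $\mu$ by moving all the mass on $\{i>m\}$ to $i_0$. We claim that $G(x,\mu)\le G(x,\lambda)$.

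We have $D_\lambda(x)\le D_\mu(x)$, so $\sigma_\lambda^2\le3\delta^2$. For $\lambda$, the expression in braces in (12) is at least $(\|a-p\|-\sigma_\lambda)^2$, and at $a=p$ it is at most $2\sigma_\lambda^2$. So we may restrict $a$ to $\|a-p\|\le3\sigma_\lambda$. By (7), we may restrict the variable $w$ in the envelope to $\|w\|\le3\theta\delta$.

Use the same $a$ and $w$ for $\mu$. The expression for $\mu$ minus the expression for $\lambda$ is at most
$$\sum_{i>m}\mu_i\Big(-D_i(x)+6\theta\delta^2+2\theta\|p_i-a\|^2+2\theta\|p_\lambda-a\|\,\|p_i-p_{i_0}\|\Big).$$
For $i>m$ put $t=\sqrt{D_i(x)}$. By (11), $\delta^2\le8t^2$. Together with (10), this gives
$$\|p_i-p\|\le5t,\qquad\|p_{i_0}-p\|\le3t,\qquad\|p_\lambda-p\|\le\sigma_\lambda\le5t,\qquad\|a-p\|\le15t .$$
So each bracket is at most $\big(-1+(48+800+320)\theta\big)t^2<0$. This proves the claim.

Every point of $B$ has a neighbourhood on which one $m$ works. There, $F_\delta$ is the maximum of $G$ over a finite dimensional simplex. On that simplex $G$ is Lipschitz in $\mu$, uniformly in $x$, since $a$ and $w$ can be confined to bounded sets. By Lemma 13, $F_\delta$ is $(\kappa+8\Lambda,\eta)$-smoothable on $B$, and $[F_\delta]\le2\Lambda$. By (8) and (F1), $[f]\le1\le\Lambda$. Lemma 12(1) now gives the result. □

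We next use the $C^2$ smoothness of the norm. On $X$ put
$$k_\delta(x)=\theta\delta^2\,\zeta\big(\|x\|^2/(\theta\delta)^2-1\big).$$
This function is convex and vanishes near $0$, so it is $C^2$ on all of $X$. It satisfies (7). Since $\zeta''$ contributes only where $\|x\|^2\le\frac54(\theta\delta)^2$, we also have $\|k_\delta''\|\le\Lambda$.

**Proposition 16.** *Let $s$ be a convex Lipschitz function on $X$ that is uniformly convex on bounded sets. Then $R=s\,\square\,k_\delta$ is $(34\Lambda^2,0)$-smoothable on $X$.*

*Proof.* Let $w(x)$ be the minimiser, which is continuous by Lemma 1. We have
$$R(y)\le R(x)+k_\delta(w(x)+y-x)-k_\delta(w(x)),\tag{14}$$
and in particular $R'(x)=k_\delta'(w(x))$. Fix $x_0$ and put $q=k_\delta''(w(x_0))/(2\Lambda)$. This is a positive semidefinite form of norm at most $1/2$. Let $H$ be the separable Hilbert space it generates, and let $S:X\to H$ be the canonical map, so that $|Sx|^2=q(x,x)$.

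For $0<\epsilon\le1/2$, the operator $Tx=(Sx,\epsilon x)$ embeds $X$ in $Z=H\oplus_2X$, and $\|T\|\le1$. By (14) and the continuity of $w$ and $k_\delta''$, the function $f=R/(2\Lambda)$ satisfies (8) near $x_0$.

Apply Lemma 15 with all kernels equal to $\|\cdot\|_Z^2/\theta$. Its first assumption holds by Proposition 14. So $f$ is $(17\Lambda,\epsilon^2\Lambda)$-smoothable at $x_0$. Since $\epsilon$ is arbitrary, $f$ is $(17\Lambda,0)$-smoothable at $x_0$. Multiply by $2\Lambda$. □

### 4.3. Case 3: General Convex Functions

Put $C_0=45\Lambda^2$.

**Proposition 17.** *Every $F\in\mathcal K$ is $(C_0d(F,x),0)$-smoothable at each point $x$ of its domain.*

*Proof.* Suppose first that $g\in\mathcal K$ and $[g](x)<1$. Then $g$ satisfies (8) near $x$, with $T$ the identity of $X$. By Proposition 16 and Lemma 15, applied with the kernels $k_\delta$, $g$ is $(C_0,0)$-smoothable at $x$. By scaling, every $g\in\mathcal K$ is $(C_0[g](x),0)$-smoothable at $x$.

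Convex $C^2$ functions are $(0,0)$-smoothable. Apply Lemma 12(2) to the representations of $F$ in Definition 8, and take the infimum. □

Let $U$, $f$, $L$ and $\epsilon$ be as in Theorem 4. We may assume $L>0$.

**Algorithm 18.**

(1) Put $F_0=f$, so that $d(F_0,\cdot)\le L$.

(2) Given $F_n\in\mathcal K$ with $d(F_n,\cdot)\le2^{-n}L$ on $U$, choose $F_{n+1}\in\mathcal K$ such that, on $U$,
$$|F_{n+1}-F_n|\le2^{-n-1}\epsilon,\qquad[F_{n+1}-F_n]\le2^{1-n}C_0L,\qquad d(F_{n+1},\cdot)\le2^{-n-1}L .$$

**Theorem 19.** *Algorithm 18 is well defined. Its iterates converge uniformly on $U$ to a convex $C^2$ function $F$ with $|F-f|\le\epsilon$ and $\|F''\|\le(1+4C_0)L$. In particular, Theorem 4 holds.*

*Proof.* Step (2) is possible by Proposition 17 and Lemma 11. The iterates converge uniformly to a convex function $F$ with $|F-f|\le\epsilon$. By (F2) their derivatives converge locally uniformly, and
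$$\operatorname{Lip}(F'-F_n')\le2^{2-n}C_0L .$$
The case $n=0$ gives $\operatorname{Lip}(F')\le(1+4C_0)L$.

Fix $x\in U$. By Lemma 10 there are quadratic forms $P_n$ with $[F_n-P_n](x)\le2^{1-n}L$. Hence $[F-P_n](x)\to0$. Since $\|P_n''-P_m''\|=[P_n-P_m](x)$, these forms converge to a quadratic form $P$, and $[F-P](x)=0$. So $F'$ is differentiable at $x$, with $F''(x)=P''$.

This holds at every point of $U$. Moreover, for $y\in B(x,t)$,
$$\|F''(y)-F''(x)\|\le\operatorname{Lip}\big((F-P)'|_{B(x,t)}\big),$$
and the right side tends to $0$ with $t$. Thus $F''$ is continuous. □

*Remark 20.* Separability is used in Lemmas 11 and 15 and in Proposition 14. We do not know whether Theorem 5 holds for nonseparable spaces, or whether one can take $p=p_X$ when $X$ has a $p_X$-uniformly convex norm. No smaller exponent is possible. For finite $k\ge3$ not covered by Theorem 7(1), we obtain only local uniform convexity.
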